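\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{coro}{\sc Corollary}
\newtheorem{defin}{\sc Definition}
\newtheorem{rem}{\sc Remark}
\newtheorem{claim}{\sc Claim}

\newenvironment{proof}{\par\noindent{\sc Proof.}\rm}{\hspace*{\fill}$\bullet$\vspace{1ex}}
\newenvironment{definition}{\begin{defin}\rm}{\end{defin}}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\Diamond$\end{rem}}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\N}{{\cal N}}
\newcommand{\LL}{{\cal L}}
\newcommand{\FF}{{\cal F}}
\newcommand{\QQ}{{\cal Q}}
\newcommand{\BB}{{\cal B}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Identifying a Language and Its Probabilities from an Arbitrary Algorithmic Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
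\maketitle

\begin{abstract}
The task is to recover a language, and the probabilities of its sentences,
from an infinite sequence of examples. The standard algorithms need an
effective list of the candidate probabilities, and no such list contains all
computable ones. We remove the list, and also the assumption of independence,
for a learner that converges in meaning rather than in code. Let the examples
be printed by any probabilistic Turing machine, and let the language belong to
a computably enumerable class of decidable languages. One algorithm almost
surely outputs, from some point on, only grammars for exactly this language.
If the frequencies of the sentences tend to a computable probability on the
language, then the algorithm also identifies this probability: exactly by
unnormalized weights, and up to finitely many sentences by an ordinary
sampler. We characterize the classes of decidable languages for which this is
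possible. They are the same for deterministic, i.i.d., and arbitrary
algorithmic sources, and the same whether or not the probabilities are asked
for. We extend the method to computable measures, determine the rate of
convergence for the language, and show that the conventions on the learner's
guesses cannot be tightened.
\end{abstract}

\section{Introduction}\label{sect.intro}
A child hears sentences of a language, some often and some rarely, and is not
told which strings are ungrammatical. Can it come to produce exactly the
sentences of the language, with exactly the right probabilities? If the order
of the examples is arbitrary, then already the first half of this task is
impossible for the regular languages \cite{Go67}. But the speakers are
presumably algorithms, possibly randomized ones, and one may hope that this
alone is enough.

Hsu, Chater, and Vit\'anyi \cite{HCV11} announced that it is enough when the
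sentences are drawn independently and identically distributed (i.i.d.) from a
computable probability. They asked what happens for dependent sentences, and
how many sentences are needed. Vit\'anyi and Chater \cite{VC13,VC17} proved
the announced result for targets from a computably enumerable (c.e.) or
co-c.e.\ list of algorithms for probabilities. Bienvenu, Figueira, Monin, and
Shen \cite{BFMS18} proved that without a restriction it is false, even for a
biased coin.

A list of probabilities is a strong form of prior knowledge. It limits the
frequencies of use as well as the grammar. We show that no prior knowledge of
the frequencies is needed, and we determine how much knowledge of the grammar
is needed. To this end we take the learner to be a speaker. Its guesses are
programs that produce sentences, with weights that need not be normalized. It
succeeds if from some point on all these programs are correct, although they
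may differ as code. We prove that both liberties are necessary.

\subsection{Preliminaries}\label{sect.prel}
Sentences are coded by the natural numbers $\N=\{0,1,\ldots\}$, and a
{\em language} is a nonempty subset of $\N$. For a real function $u$ on $\N$
we put $\|u\|=\sum_a|u(a)|$ and $\supp u=\{a:u(a)\neq0\}$. Given a data
sequence $x=x_1,x_2,\ldots$, let $L(x)$ be the set of its elements, let
$D_n=\{x_1,\ldots,x_n\}$, and let $f_n(a)$ be the relative frequency of $a$
in $x_1,\ldots,x_n$. The sequence {\em has law} $p$ if $p$ is a probability
mass function with support $L(x)$ and $f_n(a)\rightarrow p(a)$ for every $a$.

A {\em source} is a Turing machine with a fair coin that prints sentences one
after another. Its running time is not bounded and is not observed. It may
fall silent with positive probability. A property of the data holds
{\em almost surely} if the source has probability zero of printing an infinite
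sequence without the property. Every computable measure on sequences is the
output distribution of a source.

A {\em grammar} is a program that enumerates a set of sentences. A
{\em weighting} is a program that computes a nondecreasing sequence
$w^0\leq w^1\leq\cdots$ of nonnegative rational functions of finite support.
In formulas a grammar stands for the set it enumerates, and a weighting for
its limit $w$. If $0<\|w\|<\infty$, then the weighting {\em represents} the
probability mass function $w/\|w\|$. If $\|w\|=1$, then we call it a
{\em sampler}. Samplers are the usual halting algorithms for computable
probabilities. Weightings are probabilistic programs that attach a score to
their output (Appendix~\ref{sect.comput}).

A {\em learner} is an algorithm that maps every finite data sequence to a
guess. It {\em identifies} $L(x)$ if all but finitely many of its guesses on
$x$ are grammars for $L(x)$. It {\em identifies} $p$ if all but finitely many
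of its guesses are weightings that represent $p$. Thus identification is meant
throughout in the behaviorally correct sense \cite{Ba74,CL82,CS83}.

\subsection{Related work}\label{sect.rel}
In \cite{An88,VC13,VC17} a probability from an effective list is identified
from i.i.d.\ data, and in \cite{VC13,VC17} a measure from an effective list is
identified from a Martin-L\"of typical sequence. These learners converge to a
single program, which is more than we ask. By \cite{BFMS18}, no learner whose
guesses compute the probabilities succeeds on all computable Bernoulli
measures, even in the behaviorally correct sense. The positive result of that
paper is a learner whose guesses are eventually computable measures for which
the data are typical, with no stated relation between successive guesses.
Barmpalias, Fang, and Stephan \cite{BFS18} show that convergence to a single
program is possible for all computable measures exactly when the learner has a
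high oracle. Our learners have no oracle.

Exact learning of languages from arbitrary data sequences requires Angluin's
tell-tale condition \cite{An80}. So does learning from i.i.d.\ data under an
arbitrary distribution \cite{An88}, and so does generating the whole language
without errors \cite{KMV24}. The condition fails for every class that contains
the finite languages and one infinite language. Kleinberg and Mullainathan
\cite{KM24} show that one can always learn to generate an infinite
{\em subset} of a target from a countable class of infinite languages.
Kleinberg and Wei \cite[Theorem~2.1]{KW25} make this subset equal to the target
infinitely often. Definition~\ref{def.gen} below is an effective,
order-independent variant of their guarantee.

The closest earlier result on languages is due to Case and Jain \cite{CJ98}:
every c.e.\ class of decidable languages is behaviorally correctly learnable
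from {\em computable} data sequences, even noisy ones. For such classes this is
the deterministic case of Theorem~\ref{theo.main}(i). It does not cover random
data, since an i.i.d.\ sequence with at least two possible values is almost
surely incomputable, and it does not concern probabilities. Nor does it extend
to all Martin-L\"of typical sequences, by Theorem~\ref{theo.limits}(iv).

We use several known ideas. Letting the guessed program continue the search on
the learner's behalf goes back to Harrington's theorem on learning with
finitely many errors (see \cite{CS83}) and to the limiting programs of
\cite{CJS92}. Lemma~\ref{lem.horizon} adapts Kurtz's proof that the halting
problem is almost everywhere dominating \cite{Ku81,DS04}. The descending chain
of candidates in Lemma~\ref{lem.rules} is of the kind used in \cite{KM24}. Our
necessity proofs build on the locking sequences of \cite{BB75} and the nested
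balls of \cite[Lemma~6]{BFMS18}.

\subsection{Results}
In Section~\ref{sect.main} the data come from an arbitrary source. We identify
the language and every computable law on it (Theorem~\ref{theo.main}). In
Section~\ref{sect.char} we show that for decidable languages the hypothesis of
this theorem is also necessary (Theorem~\ref{theo.char}). These are the main
results. In Section~\ref{sect.meas} we identify computable ergodic processes
(Corollary~\ref{cor.erg}), and treat all sequences that are typical for some
computable measure (Theorem~\ref{theo.meas}). In Section~\ref{sect.limits} we
show what cannot be improved (Theorem~\ref{theo.limits}) and how many data are
needed (Theorem~\ref{theo.rate}). Section~\ref{sect.concl} concludes.
Appendix~\ref{sect.comput} states the known results we use,
Appendix~\ref{sect.lemmas} contains four lemmas, and
Appendix~\ref{sect.proofs} contains the proofs of the theorems.

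\section{Languages, Probabilities, and Algorithmic Sources}\label{sect.main}
The only prior knowledge of our learner is the following.

\begin{definition}\label{def.gen}
A {\em recurrent generator} for a class $\LL$ of languages is an algorithm that
maps each finite set $D$ to a grammar $R(D)$, such that for every infinite
$L\in\LL$:

(1) there is a finite $T\subseteq L$ such that $R(D)\subseteq L$ for all finite
$D$ with $T\subseteq D\subseteq L$;

(2) every finite subset of $L$ is contained in a finite $D\subseteq L$ with
$R(D)=L$.
\end{definition}

Such a generator eventually stops overgeneralizing, and it is exactly right on
some arbitrarily large samples. The definition mentions neither sources nor
probabilities.

\begin{theorem}\label{theo.main}
{\sc Language and Probability Identification}
Let $\LL$ have a recurrent generator. This holds in particular if $\LL$ is
given by a c.e.\ or co-c.e.\ set of halting decision algorithms. There is a
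learner that after $n$ data outputs a grammar $G_n$ and weightings $w_n,q_n$
such that, for every source, the following holds almost surely. If $L(x)$ is
in $\LL$ or is finite, then for all but finitely many $n$

(i) $G_n=L(x)$.

\noindent
If moreover $x$ has a computable law $p$, then for all but finitely many $n$

(ii) $w_n$ represents $p$;

(iii) $q_n$ is a sampler with support $L(x)$, it satisfies $q_n(a)=p(a)$ for
all but finitely many $a$, and $\|q_n-f_n\|\leq2/n$.
\end{theorem}

In (iii) the finite exceptional set depends on $n$, and the total error
$\|q_n-p\|$ tends to zero. So the learner eventually has an ordinary sampler
that never produces an ungrammatical sentence, omits no grammatical one, and
gives all but finitely many sentences their true probability exactly.

Here is the idea of the proof, which is in Appendix~\ref{sect.proofs}. There is
a single unbounded function $\rho$, the {\em horizon}, with the following
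property. For every source and every effective list of observable events,
almost surely for large $n$, each of the first $\rho(n)$ events has either
happened by time $n$ or never will. Below the horizon, absence of a sentence
therefore shows that it is ungrammatical. In the same way, a wrong candidate
probability is exposed by the failure of the frequencies to come close to it.
No rate of convergence of the frequencies is needed.

The horizon is incomputable, but it can be approximated from above. The learner
leaves this approximation to the program it outputs. That program starts with
values that are too large, and it cannot retract what it enumerates in the
meantime. For sentences, we use the generator to ensure that too large a
horizon only makes the program too cautious. For weights, the program absorbs
its early mistakes by enlarging the normalizing constant.

\begin{remark}
The theorem applies to the regular, context-free, context-sensitive, and
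primitive recursive languages. Parts (ii) and (iii) cover i.i.d.\ drawing from
every computable probability on such a language, however hard the probability
is to compute. The source need not be stationary. It may even simulate the
learner and react to its guesses.
\end{remark}

\begin{remark}\label{rem.drop}
The proof shows what remains when a hypothesis is dropped. If the data do not
come from a source but $L(x)\in\LL$, then still $G_n\subseteq L(x)$ for all
large $n$. If no class $\LL$ is given, then there is one learner for {\em all}
computable laws that errs only by finitely many spurious sentences. Almost
surely, for large $n$, its $w_n$ is a positive multiple of $p$ on $L(x)$ and is
positive at only finitely many other points, and its $q_n$ is a sampler that
equals $p$ outside a finite set.
\end{remark}

\section{The Identifiable Classes}\label{sect.char}
Random data look harder than computable data, dependent data harder than
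independent data, and probabilities harder than grammars. For decidable
languages all these tasks are solvable for the same classes. The class in the
next theorem need not be c.e.

\begin{theorem}\label{theo.char}
{\sc Characterization}
For a class $\LL$ of decidable languages the following are equivalent.

(a) Some learner identifies $L(x)$ on every computable sequence $x$ with
$L(x)\in\LL$.

(b) Some learner, on i.i.d.\ data from any computable $p$ with
$\supp p\in\LL$, outputs at every sufficiently large time a grammar for
$\supp p$ with probability greater than $\frac12$.

(c) Some learner almost surely identifies every computable $p$ with
$\supp p\in\LL$ from i.i.d.\ data.

(d) Some learner satisfies all conclusions of Theorem~\ref{theo.main}.

(e) $\LL$ has a recurrent generator.
\end{theorem}

The main step is from (b) to (e). From a learner we extract inference rules,
which say that a majority of the samples from a given rational distribution
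lead to a grammar containing a given sentence. We group the rules by balls of
distributions and by sample size. Every group whose ball is centered on the
target language derives the whole language. Some group derives nothing else,
since otherwise nested balls would converge to a computable distribution that
defeats the learner. Intersecting the groups in a suitable order gives a
recurrent generator.

\section{Computable Measures}\label{sect.meas}
Theorem~\ref{theo.main} identifies the frequencies of single sentences. Applied
to blocks of letters, it identifies a whole process. For a measure $\mu$ on the
infinite sequences over a finite alphabet, let $\mu(y)$ be the probability of
the prefix $y$, and code words as natural numbers.

\begin{coro}\label{cor.erg}
Let $\LL$ have a recurrent generator. There is a learner with the following
property. If $\mu$ is a computable stationary ergodic measure whose set of
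nonempty words of positive probability is in $\LL$, then $\mu$-almost surely
all but finitely many guesses $w$ satisfy $\mu(y)=2^{|y|}w(y)/\|w\|$ for all
nonempty $y$.
\end{coro}

Without ergodicity a sequence does not determine its measure. The task in
\cite{VC13} is then to settle on some computable measure for which the sequence
is typical. We solve it without a list of measures. As in \cite{BFMS18,BFS18}
the alphabet is binary. A {\em predictor} is a program that assigns to each
word $y$ a weighting on $\{0,1\}$. It {\em represents} a measure $\nu$ if for
every $y$ this weighting represents the conditional probability
$\nu(\cdot|y)$ of the next bit. A measure is {\em positive} if it is positive
on all words.

\begin{theorem}\label{theo.meas}
{\sc Identification of All Computable Measures}
There is a learner that after $n$ bits outputs predictors $W_n$ and $Q_n$ with
the following property. If $x$ is typical for some computable measure, then $x$
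is typical for a positive computable measure $\nu$ such that for all but
finitely many $n$

(i) $W_n$ represents $\nu$;

(ii) $Q_n$ consists of samplers and computes a positive measure $\nu_n$ with
$\nu_n(\cdot|y)=\nu(\cdot|y)$ for all but finitely many $y$.
\end{theorem}

The proof moves the oracle of \cite{BFS18} into the guessed program and repairs
the resulting errors as in Theorem~\ref{theo.main}. Part (ii) strengthens the
positive result of \cite{BFMS18} with the same kind of guesses. Each ratio
$\nu_n/\nu$ is bounded above and away from zero. Hence all late guesses have
the same typical sequences, and any two of them make the same predictions
outside finitely many contexts. By \cite[Theorem~4]{BFMS18} the exceptional
contexts cannot be removed.

\section{Limits of Identification and the Amount of Data}\label{sect.limits}
Let $\FF$ consist of $\N$ and the finite languages.
Theorem~\ref{theo.main} applies to this class. Say that a learner
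{\em succeeds on} $\FF$ if it almost surely identifies $\supp p$ from i.i.d.\
data for every computable $p$ with $\supp p\in\FF$.

\begin{theorem}\label{theo.limits}
{\sc Sharpness}

(i) No learner succeeds on $\FF$ with decision algorithms in place of grammars.

(ii) If a learner succeeds on $\FF$, then for some computable $p$ with support
$\N$ it outputs infinitely many different programs with probability at least
$\frac12$.

(iii) No learner almost surely identifies every computable $p$ with support
$\N$ from i.i.d.\ data by weightings of total weight at most $1$.

(iv) There is a computable measure $\mu$, all of whose typical sequences $x$
have $L(x)\in\FF$, such that no learner, computable or not, identifies $L(x)$
on all of them.

(v) The class of all decidable languages has no recurrent generator.
\end{theorem}

By (i) the learner can become a perfect speaker but not a perfect judge of
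grammaticality. By (ii) and (iii) both liberties taken in the Introduction are
necessary. Part (iii) also rules out samplers that may diverge and are
conditioned on halting. Part (iv) separates the two notions of success used in
\cite{VC13}: for this $\mu$ the language can be identified almost surely, but
not on every typical sequence. Part (v) is a form of a theorem of
B\=arzdi\c{n}\v{s} \cite{Ba74}.

\begin{theorem}\label{theo.rate}
{\sc Amount of Data}

(i) In Theorem~\ref{theo.main}, let the data be i.i.d.\ from a computable $p$
with decidable support $L\in\LL$. For every computable nondecreasing unbounded
$g:\N\rightarrow\N$, the probability that $G_n\neq L$ is at most $e^{-n/g(n)}$
for all large $n$.

(ii) Let a learner succeed on $\FF$. For every computable $p$ with support $\N$
and every $c>0$, its error probability exceeds $e^{-cn}$ for all large $n$.

(iii) Let a learner succeed on $\FF$. No algorithm computes, from a rational
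probability mass function $v$ of finite support, a number $t(v)$ such that the
error probability under $v$ is at most $\frac13$ for all $n\geq t(v)$.
\end{theorem}

\section{Conclusion}\label{sect.concl}
That the speakers are algorithms is almost enough for learning to speak as they
do. No independence is needed, no bound on their running time, and no list of
probabilities. The remaining obstacle concerns the language alone. For
decidable languages it is overcome exactly when there is a recurrent generator,
and every c.e.\ class has one. We do not know whether a recurrent generator is
also necessary for classes that contain undecidable languages. The results are
about learning in principle: the error probability for the language is
eventually almost exponentially small, but no learner admits a computable bound
on the number of examples it needs.

\appendix

\subsection{Computability and Randomness}\label{sect.comput}
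We follow the terminology of \cite{LV08}. A sampler $q$ can be computed to any
precision, because $0\leq q(a)-q^s(a)\leq1-\|q^s\|$. Hence one can draw from it
with a fair coin. Conversely, every computable probability mass function has a
sampler. A general weighting $w$ can be run as follows. Choose $s$ with
probability $2^{-s-1}$, draw a sentence in proportion to $w^s-w^{s-1}$, where
$w^{-1}=0$, and give it the score $2^{s+1}\|w^s-w^{s-1}\|$. (If the increment
vanishes, return any sentence with score $0$.) The expected score collected by
$a$ is $w(a)$.

There is an effective list $\pi_0,\pi_1,\ldots$ of weightings, with
$\|\pi_i^t\|<1$ for all $i,t$, whose limits include all computable probability
mass functions. To obtain it, run every program and accept a proposed
approximation only if it is at least the previous one and has total weight
below $1$. At steps where nothing is accepted, repeat the previous
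approximation.

A sequence is {\em typical} for a computable measure if it is random for it in
the sense of Martin-L\"of \cite{Ma66}. We use the following known facts.

(F1) No algorithm, given $g(0),\ldots,g(n)$ for an arbitrary computable
$g:\N\rightarrow\{0,1\}$, outputs a program for $g$ for all but finitely many
$n$ \cite{Ba74,CS83}.

(F2) Every function $\N\rightarrow\N$ is computable from some sequence that is
typical for the fair coin \cite{Ku85,Ga86}.

(F3) A total computable map on sequences sends sequences typical for the fair
coin to sequences typical for the image measure (see \cite{BP12}). Atoms of a
computable measure are typical for it. If $\mu,\nu$ are computable and
$\nu\geq\mu/2$, then sequences typical for $\mu$ are typical for $\nu$.

(F4) There is a function $e$ on binary words, computable from the halting
problem, with this property: if $x$ is typical for some computable measure,
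then $e(x_1\ldots x_n)$ is eventually constant, and its final value is an index
of a computable measure for which $x$ is typical
\cite[Corollary~1.9]{BFS18}.

\subsection{Four Lemmas}\label{sect.lemmas}
An {\em event} is a set $U$ of finite data sequences. It {\em occurs} in $x$
{\em by time} $n$ if it contains a prefix of $x$ of length at most $n$, and it
{\em occurs} if it does so by some time. A sequence of events $U_0,U_1,\ldots$
is c.e.\ if the relation $\sigma\in U_m$ is c.e.

\begin{lemma}\label{lem.horizon}
There is a nondecreasing unbounded $\rho:\N\rightarrow\N$, for which the
relation $\rho(n)\leq r$ is c.e., such that the output $x$ of every source
almost surely has the following property. For every c.e.\ sequence of events
and all but finitely many $n$, each $U_m$ with $m\leq\rho(n)$ that occurs in
$x$ occurs by time $n$.
\end{lemma}

We call a sequence with this property {\em punctual}.

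\begin{proof}
List effectively all pairs $(S_k,(U^k_m)_{m})$ of a source and a c.e.\ sequence
of events. Let $\alpha(k,m,t)$ be the probability that what $S_k$ prints in $t$
steps has a prefix that is enumerated into $U^k_m$ in $t$ steps. This is a
computable rational, nondecreasing in $t$. Its limit $\alpha(k,m)$ is the
probability that $U_m^k$ occurs in the finite or infinite output of $S_k$. Let
$B(m)$ be the least $t\geq m$ such that
\[
\alpha(k,j)-\alpha(k,j,t)\leq2^{-j}\quad\mbox{for all }k\leq j\leq m .
\]
The function $B$ is finite and nondecreasing. We have $B(m)>t$ iff $t<m$ or
$\alpha(k,j,s)-\alpha(k,j,t)>2^{-j}$ for some $s$ and some $k\leq j\leq m$. So
this relation is c.e.

Let $\rho(n)$ be the least $r$ with $B(r+1)>n$. Then $\rho$ is nondecreasing
and unbounded, $\rho(n)\leq n$, and $\rho(n)\leq r$ iff $B(r+1)>n$. If
$\rho(n)\geq1$, then $B(m)\leq n$ for all $m\leq\rho(n)$.

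Fix $k$. A source prints at most one sentence per step. Hence for $m\geq k$ the
probability that $U^k_m$ occurs, but not by time $B(m)$, is at most $2^{-m}$.
By the Borel--Cantelli lemma, almost surely this happens for only finitely many
$m$. These finitely many late events have all occurred by some finite time.
This proves the property for the $k$th pair, and there are countably many
pairs.
\end{proof}

Since $\rho(n)\leq n$ and the relation $\rho(n)\leq r$ is c.e., there is a
computable $\rho^s(n)$ that equals $\rho(n)$ for all large $s$.

A {\em rule system} consists of a computable sequence of finite sets
$E_0,E_1,\ldots$ and a c.e.\ set of {\em rules} $(c,F,a)$, where $c,a\in\N$ and
$F$ is a finite set. Put
\[
\Gamma_c(X)=\{a:\mbox{there is a rule $(c,F,a)$ with $F\subseteq X$}\}.
\]
The system is {\em adequate} for $\LL$ if every infinite $L\in\LL$ satisfies:

(A1) for every $c$ with $E_c\subseteq L$ there is a finite $D\subseteq L$ with
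$L\subseteq\Gamma_c(D)$;

(A2) for some $c$ with $E_c\subseteq L$ we have $\Gamma_c(L)\subseteq L$.

\begin{lemma}\label{lem.rules}
For every class $\LL$ of languages the following are equivalent.

(i) $\LL$ has a recurrent generator.

(ii) $\LL$ has an adequate rule system.

(iii) There is an algorithm that maps a finite set $D$ and a number $r$ to a
grammar $H(D,r)$, such that for every infinite $L\in\LL$ there is a $k_L$ with
the following property. If $r\geq k_L$ and
$L\cap[0,k_L]\subseteq D\subseteq L$, then $H(D,r)\subseteq L$. If in addition
$L\cap[0,r]\subseteq D$, then $H(D,r)=L$.

These conditions hold if $\LL$ is given by a c.e.\ or co-c.e.\ set of halting
decision algorithms.
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Let $E_0,E_1,\ldots$ list all finite sets, and take the
rules $(c,F,a)$ with $E_c\subseteq F$ and $a\in R(F)$. Condition (2) of
Definition~\ref{def.gen} gives (A1). Condition (1) gives (A2), with $E_c=T$.

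(ii)$\Rightarrow$(iii). Given $D$ and $r$, call $c$ {\em active} if
$E_c\subseteq D$. Call it {\em refuted} if within $r$ steps a rule $(c,F,a)$ is
enumerated with $F\subseteq D$, $a\leq r$, and $a\notin D$. Select the least
$c\leq r$ that is active and not refuted, and put
\begin{equation}\label{eq.H}
H(D,r)=\bigcap\{\Gamma_{c'}(D):c'\leq c\mbox{ and $c'$ is active}\}.
\end{equation}
If there is no such $c$, put $H(D,r)=\emptyset$. A grammar for this set can be
computed from $D$ and $r$.

Let $L\in\LL$ be infinite, and let $c^*$ be the least $c$ as in (A2). Choose
$k=k_L\geq c^*$ so large that every $c\leq c^*$ with $E_c\subseteq L$ satisfies
the following. First, $E_c\subseteq[0,k]$ and
$L\subseteq\Gamma_c(L\cap[0,k])$, which is possible by (A1). Second, if
$c<c^*$, then within $k$ steps a rule $(c,F,a)$ is enumerated with
$F\subseteq L\cap[0,k]$, $a\leq k$, and $a\notin L$. This is possible because
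$c^*$ is least.

Let $r\geq k$ and $L\cap[0,k]\subseteq D\subseteq L$. Then $c^*$ is active, and
every active $c<c^*$ is refuted. So either nothing is selected or the selected
index is at least $c^*$. In both cases
$H(D,r)\subseteq\Gamma_{c^*}(D)\subseteq L$. Suppose also that
$L\cap[0,r]\subseteq D$. Then $c^*$ is not refuted, because
$\Gamma_{c^*}(D)\subseteq L$, and so it is selected. Every set in the
intersection \eqref{eq.H} then contains $L$, whence $H(D,r)=L$.

(iii)$\Rightarrow$(i). Put $R(D)=H(D,\max D)$ and $R(\emptyset)=\emptyset$. Let
$r\in L$ with $r\geq k_L$. Then $T=L\cap[0,r]$ satisfies condition (1), and
$R(L\cap[0,r])=L$. As $r$ can be arbitrarily large, condition (2) holds too.

For the last assertion, let $L_0,L_1,\ldots$ be uniformly decidable. Put
$E_c=\emptyset$. Take the rules $(c,\emptyset,a)$ for $a\in L_c$, and the rules
$(c,\{b\},a)$ for $b\notin L_c$ and all $a$. Then $\Gamma_c(X)=L_c$ if
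$X\subseteq L_c$, and $\Gamma_c(X)=\N$ otherwise. This gives (A1), and (A2)
holds for any $c$ with $L_c=L$. A co-c.e.\ set of halting algorithms reduces to
this case. Run each algorithm in parallel with the enumeration of the
complement of the set, and reject the input if the algorithm shows up in the
complement before it halts. This yields a uniformly decidable list that
contains the class.
\end{proof}

\begin{lemma}\label{lem.restart}
Let $u,v^0,v^1,\ldots$ be nonnegative rational functions of finite support and
total weight below $1$. From $u$ and a program for $(v^s)$ one can compute
weightings $w$ and $q$ with the following property. Suppose that
$v^s\geq v^{s-1}$ for all but finitely many $s$, and that $p=\lim_sv^s$ is a
probability mass function. Put $V=\bigcup_s\supp v^s$. Then:

(i) $w=cp$ on $\supp p$ for a constant $c\geq1$, the set
$\supp w\setminus\supp p$ is finite, and $\supp w\subseteq V$;

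(ii) $\|q\|=1$, $q\geq u$, $q=p$ outside a finite set, and
$\supp p\subseteq\supp q\subseteq V\cup\supp u$;

(iii) if $u=0$ and $v^s\geq v^{s-1}$ for all $s\geq1$, then $q=p$.
\end{lemma}

\begin{proof}
Divide the stages $s$ into {\em phases}. A phase begins at $s=0$ and at every
$s$ for which $v^s\geq v^{s-1}$ fails. By hypothesis there is a last phase. Let
it begin at $s_0$.

To construct $w$, start with $w^{-1}=0$ and $c_{-1}=1$. Let $c_s$ be the least
number with $c_s\geq c_{s-1}$ and $c_sv^s\geq w^{s-1}$ on $\supp v^s$. Put
$w^s=c_sv^s$ on $\supp v^s$, and $w^s=w^{s-1}$ elsewhere. This is a weighting
with support in $V$.

Let $s>s_0$. On $\supp v^{s-1}$ we have
$w^{s-1}=c_{s-1}v^{s-1}\leq c_{s-1}v^s$. So $c_s>c_{s-1}$ is possible only if
some $a\in\supp v^s\setminus\supp v^{s-1}$ has $w^{s-1}(a)>0$. Such an $a$ has
not been updated since stage $s_0$, and therefore lies in the finite set
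$\supp w^{s_0}$. Each $a$ enters the support of $v^s$ at most once in the last
phase. Hence $c_s$ is eventually a constant $c$. It follows that $w=cp$ on
$\supp p$ and $w=w^{s_0}$ elsewhere. This proves (i).

To construct $q$, start with $q^{-1}=u$. At the beginning of a phase let $J$ be
the current approximation of $q$. Inductively $\|J\|<1$. Keep $q^s=J$ until a
stage $s$ of the phase with $\|v^s\|>\|J\|$. At that stage put
$F=\supp J\cup\supp v^s$. For this and all later stages $t$ of the phase put
\begin{equation}\label{eq.q}
q^t(a)=
\begin{cases}
J(a)+\left(1-\dfrac{\|J\|}{v^t(F)}\right)v^t(a)&\mbox{if }a\in F,\\[1ex]
v^t(a)&\mbox{if }a\notin F,
\end{cases}
\end{equation}
where $v^t(F)=\sum_{a\in F}v^t(a)>\|J\|$. Within the phase $q^t$ is at least
$J$ and is nondecreasing in $t$. Moreover $\|q^t\|=\|v^t\|<1$, which maintains
the induction. So $q$ is a weighting with $q\geq u$ and support in
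$V\cup\supp u$.

In the last phase the wait ends, because $\|v^s\|\rightarrow1$. Then $q$ is
given by \eqref{eq.q} with $p$ in place of $v^t$. Hence $\|q\|=1$, $q=p$
outside $F$, and $q$ is positive wherever $p$ is. This proves (ii). In case
(iii) there is one phase and $J=0$, so $q=p$.
\end{proof}

Let $\QQ_L$ be the set of rational probability mass functions with finite
support contained in $L$, and let $\QQ=\QQ_{\N}$. Let $P_p^n(A)$ be the
probability that $n$ independent draws from $p$ form a sequence in $A$. We use
the standard bound
\begin{equation}\label{eq.tv}
|P^n_p(A)-P^n_v(A)|\leq n\|p-v\| .
\end{equation}

\begin{lemma}\label{lem.baire}
Let $L$ be an infinite decidable language.

(i) Let $\BB_0,\BB_1,\ldots$ be uniformly c.e.\ sets of pairs $(v,\delta)$ with
$v\in\QQ_L$ and $\delta>0$ rational. Suppose that for each $j$ the first
components of $\BB_j$ are dense in $\QQ_L$. Then there is a computable $p$ with
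support $L$ such that for each $j$ some $(v,\delta)\in\BB_j$ has
$\|p-v\|<\delta$.

(ii) Let $A_0,A_1,\ldots$ be a c.e.\ sequence of events. Suppose that for each
$j$ the $v\in\QQ_L$ with $P^n_v(A_j)>\frac12$ for some $n\geq j$ are dense in
$\QQ_L$. Then there is a computable $p$ with support $L$ such that for each $j$
we have $P_p^n(A_j)>\frac12$ for some $n\geq j$.
\end{lemma}

\begin{proof}
(i) Let $L=\{a_0,a_1,\ldots\}$ in increasing order. Start with any
$u_0\in\QQ_L$ and $\epsilon_0=1$. Given $u_j$ and $\epsilon_j$, search for
$(v,\delta)\in\BB_j$ with $\|v-u_j\|<\epsilon_j$. Mixing $v$ with a little mass
at $a_j$, find $u_{j+1}\in\QQ_L$ and a rational $\epsilon_{j+1}$ with
\[
0<\epsilon_{j+1}<\min\{2^{-j},\;u_{j+1}(a_j),\;\delta-\|u_{j+1}-v\|,\;
\epsilon_j-\|u_{j+1}-u_j\|\}.
\]
The closed balls with centers $u_j$ and radii $\epsilon_j$ are nested. So the
$u_j$ converge to a computable probability mass function $p$ that vanishes
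outside $L$ and satisfies $\|p-u_{j+1}\|\leq\epsilon_{j+1}$. This gives
$p(a_j)>0$ and $\|p-v\|<\delta$.

(ii) Let $\BB_j$ consist of the pairs with $P_v^n(A_j)>\frac12+n\delta$ for
some $n\geq j$. Apply (i) and \eqref{eq.tv}.
\end{proof}

\subsection{Proofs of the Theorems}\label{sect.proofs}

\begin{proof} {\sc of Theorem~\ref{theo.main}: Language and Probability
Identification}.
The assertion about c.e.\ and co-c.e.\ classes is part of
Lemma~\ref{lem.rules}. Let $H$ be as in that lemma. By Lemma~\ref{lem.horizon}
it suffices to succeed on punctual sequences. Let $x$ be punctual, and let
$L=L(x)$ be in $\LL$ or finite. Define
\begin{equation}\label{eq.G}
G_n=D_n\cup\bigcup\{H(D_n,r):\rho(n)\leq r<|D_n|\}.
\end{equation}
The condition $\rho(n)\leq r$ is c.e., so a grammar for this set can be
computed from $x_1,\ldots,x_n$.

\begin{claim}\label{claim.G}
$G_n=L$ for all large $n$.
\end{claim}
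\begin{proof}
If $L$ is finite, then eventually $D_n=L$ and $\rho(n)\geq|L|$, so $G_n=L$.
Let $L$ be infinite. For large $n$ we have $\rho(n)\geq k_L$ and
$L\cap[0,k_L]\subseteq D_n$. Then every term in \eqref{eq.G} is contained in
$L$. So far we have not used punctuality.

Now apply punctuality to the events ``the sentence $m$ has appeared'' and to
the events ``more than $m$ different sentences have appeared.'' For large $n$
we obtain $L\cap[0,\rho(n)]\subseteq D_n$ and $|D_n|>\rho(n)$. Hence the term
with $r=\rho(n)$ is present in \eqref{eq.G}, and it equals $L$.
\end{proof}

Let $\pi_0,\pi_1,\ldots$ be the list from Appendix~\ref{sect.comput}. Let
$U_{i,m}$ be the event consisting of the sequences of any length $t>m$ whose
frequency function $f_t$ satisfies $\|f_t-\pi_i^t\|<2^{-m}$. Membership in it
is decidable. Let $i(n,r)$ be the least $i\leq n$ such that all of
$U_{i,0},\ldots,U_{i,r}$ occur by time $n$, and let $i(n,r)=0$ if there is
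none. This number is computable from $r$ and $x_1,\ldots,x_n$.

\begin{claim}\label{claim.i}
Let $x$ have the computable law $p$, and let $k$ be least with $\pi_k=p$. Then
$i(n,\rho(n))=k$ for all large $n$.
\end{claim}
\begin{proof}
Pointwise convergence of probability mass functions to a probability mass
function implies convergence in norm. So $\|f_t-p\|\rightarrow0$. By monotone
convergence $\|\pi_i^t-\pi_i\|\rightarrow0$. Hence
$\|f_t-\pi_i^t\|\rightarrow\|p-\pi_i\|$ for every $i$.

For $i<k$ this limit is positive, so $U_{i,m}$ never occurs if $m$ is large
enough. Since $\rho(n)\rightarrow\infty$, all $i<k$ are excluded for large $n$.
For $i=k$ the limit is zero, so every $U_{k,m}$ occurs. By punctuality, for
large $n$ those with $m\leq\rho(n)$ occur by time $n$.
\end{proof}

The learner is the following algorithm.

\begin{tabbing}
{\bf for} \= $n:=1,2,\ldots$\\
\> write a grammar $G_n$ for the set \eqref{eq.G};\\
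\> write a program for the sequence $v^0,v^1,\ldots$, where $v^s$ is
$\pi^s_{i(n,\rho^s(n))}$\\
\> \quad restricted to the sentences that $G_n$ enumerates in $s$ steps;\\
\> obtain $w_n,q_n$ from Lemma~\ref{lem.restart} with $u=(1-1/n)f_n$;\\
\> {\bf output} $G_n,w_n,q_n$.
\end{tabbing}

Each round halts, since the learner only writes these programs and does not run
them. Part (i) is Claim~\ref{claim.G}. Let $x$ have the computable law $p$, and
fix $n$ so large that the conclusions of both claims hold. Every $v^s$ has
support in $G_n=L=\supp p$. For large $s$ we have $i(n,\rho^s(n))=k$. So
$(v^s)$ is eventually nondecreasing with limit $p$, and
Lemma~\ref{lem.restart} applies with $V=L$.

By its part (i), $w_n=cp$ everywhere, which proves (ii). By its part (ii),
$q_n$ is a sampler with support $L$ that equals $p$ outside a finite set.
Finally, $q_n-u$ and $f_n-u$ are nonnegative and each has total weight $1/n$.
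Hence $\|q_n-f_n\|\leq2/n$, which proves (iii).

The first assertion of Remark~\ref{rem.drop} was shown in the proof of
Claim~\ref{claim.G}. For the second, run the algorithm with $G_n=\N$, and use
Claim~\ref{claim.i} and Lemma~\ref{lem.restart}.
\end{proof}

\begin{proof} {\sc of Theorem~\ref{theo.char}: Characterization}.
Theorem~\ref{theo.main} is (e)$\Rightarrow$(d). A computable sequence is
printed with probability one by some source, so (d)$\Rightarrow$(a).
Independent draws from a computable $p$ are printed by a source and almost
surely have law $p$, so (d)$\Rightarrow$(c). A weighting can be turned into a
grammar for its support, and almost sure identification makes the probability
of a correct guess tend to $1$. So (c)$\Rightarrow$(b). By
Lemma~\ref{lem.rules} it remains to prove the next two claims.

\begin{claim}
If (a) holds, then $\LL$ has an adequate rule system.
\end{claim}
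\begin{proof}
Let $M$ be the learner. List the finite sequences as
$\sigma_0,\sigma_1,\ldots$, and let $E_c$ be the set of elements of $\sigma_c$.
For each extension $\tau$ of $\sigma_c$ and each $a\in M(\tau)$ take the rule
$(c,F,a)$, where $F$ is the set of elements of $\tau$. Let $L\in\LL$ be
infinite.

If $E_c\subseteq L$, then $\sigma_c$ extends to a computable sequence with
language $L$. A long enough prefix $\tau$ of it has $M(\tau)=L$. This gives
(A1).

Suppose that (A2) fails. Then every finite sequence over $L$ has an extension
$\tau$ over $L$ with $M(\tau)\not\subseteq L$. Since $L$ is decidable, such a
$\tau$ can be found by search. Alternately append the next element of $L$ and
pass to such an extension. This produces a computable sequence with language
$L$ on which $M$ errs infinitely often, contrary to (a).
\end{proof}

\begin{claim}
If (b) holds, then $\LL$ has an adequate rule system.
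\end{claim}
\begin{proof}
Let $M$ be the learner. Let $c$ range over codes of triples $(u,\epsilon,j)$
with $u\in\QQ$, $\epsilon>0$ rational, and $j\in\N$. Put $E_c=\supp u$. Take
the rule $(c,\supp v,a)$ whenever $v\in\QQ$, $\|v-u\|<\epsilon$, and
\[
P_v^n(\{\sigma:a\in M(\sigma)\})>\tfrac12\quad\mbox{for some }n\geq j .
\]
This is a c.e.\ set of rules. Let $L\in\LL$ be infinite.

Let $E_c\subseteq L$. Mixing $u$ with a small multiple of a computable
probability with support $L$, we obtain a computable $p$ with support $L$ and
$\|p-u\|<\epsilon$. Put $C=\{\sigma:M(\sigma)=L\}$. By (b),
$P_p^n(C)>\frac12$ for some $n\geq j$. By \eqref{eq.tv}, every $v\in\QQ_L$
close enough to $p$ satisfies $\|v-u\|<\epsilon$ and $P_v^n(C)>\frac12$. For
such a $v$ we have $L\subseteq\Gamma_c(\supp v)$. This gives (A1).

Suppose that (A2) fails. The event $A=\{\sigma:M(\sigma)\not\subseteq L\}$ is
c.e., because $L$ is decidable. For every triple $c=(u,\epsilon,j)$ with
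$u\in\QQ_L$ there is a rule $(c,\supp v,a)$ with $v\in\QQ_L$ and $a\notin L$.
Thus some $v\in\QQ_L$ has $\|v-u\|<\epsilon$ and $P_v^n(A)>\frac12$ for some
$n\geq j$. Apply Lemma~\ref{lem.baire}(ii) with all $A_j=A$. It gives a
computable $p$ with support $L$ and $P_p^n(A)>\frac12$ for infinitely many $n$,
contrary to (b).
\end{proof}

This completes the proof of the theorem.
\end{proof}

\begin{proof} {\sc of Corollary~\ref{cor.erg}}.
Turn the sequence of letters into a sequence of words, in rounds
$t=1,2,\ldots$. In round $t$, for each $\ell\geq1$ with $2^\ell\leq t$, print
the word $x_{t-\ell+1}\ldots x_t$ exactly $\lfloor t2^{-\ell}\rfloor$ times.
Since $\mu$ is computable, the new sequence is printed by a source. Round $t$
has length $t-O(\log t)$. By the ergodic theorem and partial summation, almost
surely each nonempty word $y$ is printed $(2^{-|y|}\mu(y)+o(1))T^2/2$ times in
the first $T$ rounds. Almost surely no word of probability zero is printed.
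Each of these rounds has length $o(T^2)$, so the new sequence has the
computable law $p(y)=2^{-|y|}\mu(y)$. Apply Theorem~\ref{theo.main}(ii) at the
end of each round.
\end{proof}

\begin{proof} {\sc of Theorem~\ref{theo.meas}: Identification of All Computable
Measures}.
Let $e$ be the function in (F4). By the limit lemma there is a computable
$e(\sigma,s)$ that equals $e(\sigma)$ for all large $s$. If $i$ is an index of
a computable measure $\mu_i$, put $\kappa_i(y)=(\mu_i(y)+2^{-|y|})/2$. This is
a positive measure whose conditional probabilities can be computed from $i$. As
in Appendix~\ref{sect.comput}, we obtain for all $i$ and $y$, uniformly, a
weighting $u_{i,y}$ on $\{0,1\}$ with $\|u^s_{i,y}\|<1$ for all $s$, whose
limit is $\kappa_i(\cdot|y)$ whenever $i$ is an index of a measure.

On the data $\sigma=x_1\ldots x_n$, let $W_n$ and $Q_n$ assign to $y$ the
weightings $w$ and $q$ of Lemma~\ref{lem.restart}, applied to $u=0$ and
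\[
v^s=u^s_{e(\sigma,|y|+s),\,y}.
\]

Let $x$ be typical for a computable measure, let $k$ be the final value of $e$
on $x$, and put $\nu=\kappa_k$. By (F3) and (F4), $x$ is typical for $\nu$. Fix
$n$ with $e(\sigma)=k$. For every $y$ the sequence $(v^s)$ is eventually
nondecreasing, and its limit $\nu(\cdot|y)$ has support $\{0,1\}$. By
Lemma~\ref{lem.restart}, $w$ represents $\nu(\cdot|y)$ and $q$ is a sampler
with support $\{0,1\}$. If $|y|$ is large enough, then $e(\sigma,|y|+s)=k$ for
all $s$. In that case $q=\nu(\cdot|y)$ by Lemma~\ref{lem.restart}(iii).
\end{proof}

\begin{proof} {\sc of Theorem~\ref{theo.limits}: Sharpness}.
We write $M$ for the learner.

(i) Let $A$ be the c.e.\ event that the program guessed by $M$ rejects some
number. For every $v\in\QQ$ we have $P_v^n(A)\rightarrow1$. By
Lemma~\ref{lem.baire}(ii) there is a computable $p$ with support $\N$ and
$P_p^n(A)>\frac12$ for infinitely many $n$. But success on $p$ requires
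$P_p^n(A)\rightarrow0$.

(ii) Let $A_j$ be the event that the guess is not among the first $j$ programs.
The $v\in\QQ$ whose support is enumerated by none of these programs are dense
in $\QQ$, and for them $P_v^n(A_j)\rightarrow1$. Take $p$ from
Lemma~\ref{lem.baire}(ii). For every $j$, with probability above $\frac12$ some
guess lies outside the first $j$ programs. These events decrease with $j$, so
their intersection has probability at least $\frac12$.

(iii) Fix a computable pairing bijection with $\langle k,j\rangle\geq k$, and
put $\epsilon_m=2^{-m-1}$. For $g:\N\rightarrow\{0,1\}$ and
$m=\langle k,j\rangle$ define
\[
p_g(2m+g(k))=\epsilon_m-\epsilon_m^2,\qquad p_g(2m+1-g(k))=\epsilon_m^2 .
\]
If $g$ is computable, then $p_g$ is a computable probability with support $\N$.
Given a weighting $w$, let $\psi_w(k)$ be the first bit $b$ found such that
$w(2m+b)>\epsilon_m^2$ for some $m=\langle k,j\rangle$. Suppose $w=cp_g$ with
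$0<c\leq1$. Then the inequality never holds for $b\neq g(k)$, and it holds for
$b=g(k)$ when $j$ is large. So $\psi_w=g$.

Suppose that $M$ is a learner as in (iii). Given $g(0),\ldots,g(n)$, extend
these values by zeros to a function $g'$. Then $\|p_g-p_{g'}\|\leq2^{-n}$.
Output the program that on input $k$ searches for a bit $b$ with
\[
P^n_{p_{g'}}(\{\sigma:\psi_{M(\sigma)}(k)=b\})>\tfrac12
\]
and returns it. For computable $g$ the $P^n_{p_g}$-probability that
$\psi_{M(\sigma)}=g$ tends to $1$. By \eqref{eq.tv}, so does its
$P^n_{p_{g'}}$-probability. Hence for large $n$ our program computes $g$,
contrary to (F1).

(iv) A {\em staircase} is a sequence with $x_1=0$ and
$x_{t+1}-x_t\in\{0,1\}$. Its language is in $\FF$. We identify a staircase with
the binary sequence of its increments. Let $\Phi(1^e0z)$ be the partial
function computed by the $e$th oracle machine with oracle $z$. Prepending a
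word preserves typicality for the fair coin. So by (F2) every function
$\N\rightarrow\N$ equals $\Phi(z)$ for some typical $z$.

Consider the following source with coin sequence $z$. For $k=0,1,\ldots$ it
computes $\Phi(z)(k)$ and prints $k$ at every step of this computation. If the
value is obtained, it prints $k$ that many more times and proceeds to $k+1$.
This source prints an infinite staircase for every $z$. Let $\mu$ be the
average of its output measure and a computable measure on staircases that has
an atom at each eventually constant one.

Suppose that $M$ identifies $L(x)$ on all $\mu$-typical $x$. By (F3) these
include the eventually constant staircases. There are finitely many staircases
of length at most $t$. So there is a nondecreasing function $h$ with $h(t)>t$
such that $M$ guesses a finite set whenever one of them is prolonged to length
$h(t)$ by repeating its last element. Put $g(k)=h^{(k+1)}(k)$, where the
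exponent denotes iteration. Let $x$ be the output of the source on a typical
$z$ with $\Phi(z)=g$. Then $L(x)=\N$, and $x$ is $\mu$-typical by (F3).

Let $t_k$ be the position of the first $k$ in $x$, so that $t_{k+1}>g(k)$. If
$t_{k+1}\leq h(t_k)$ held for all $k\geq k_0$, then for
$k\geq\max\{k_0,t_{k_0}\}$ we would have
\[
t_{k+1}\leq h^{(k+1-k_0)}(t_{k_0})\leq g(k),
\]
which is false. Hence $t_{k+1}>h(t_k)$ for infinitely many $k$. For each of
them $M$ guesses a finite set at time $h(t_k)$, a contradiction.

(v) For computable $g:\N\rightarrow\{0,1\}$, the sequence
$\langle0,g(0)\rangle,\langle1,g(1)\rangle,\ldots$ is computable and its
language is decidable. A grammar for this language yields a program for $g$. So
by (F1) condition (a) of Theorem~\ref{theo.char} fails, and with it (e).
\end{proof}

\begin{proof} {\sc of Theorem~\ref{theo.rate}: Amount of Data}.
(i) If $L$ is finite, then $G_n=D_n$ once $\rho(n)\geq|L|$, and the error
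probability is exponentially small. Let $L$ be infinite. Compute an integer
$h(r)\geq r+1$ such that each of the $r+1$ least elements of $L$ has
probability at least $1/h(r)$, and put $h_n=h(\rho(n))$. Let
$\rho(n)\geq k_L$. By the proof of Claim~\ref{claim.G}, $G_n=L$ whenever $D_n$
contains the $\rho(n)+1$ least elements of $L$. So the error probability is at
most $h_ne^{-n/h_n}$.

Put $\gamma(n)=\lfloor\min\{g(n)/2,n^{1/3}\}\rfloor$. The computable sequence
$0,0,\ldots$ is punctual. Applying this to the events
$U_m=\{\sigma:\gamma(|\sigma|)\geq h(m)\}$, all of which occur, we get
$h_n\leq\gamma(n)$ for large $n$. For large $n$ it follows that
\[
h_ne^{-n/h_n}\leq e^{-n/(2h_n)}\leq e^{-n/g(n)} .
\]

(ii) Choose a finite $F$ with $p(F)>e^{-c}$. The probability $p$ conditioned on
$F$ is computable and has support $F$. So for large $n$, given that all $n$
draws lie in $F$, the learner guesses $F$ with probability at least $\frac12$.
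Its error probability under $p$ is then at least $p(F)^n/2$, which exceeds
$e^{-cn}$ for large $n$.

(iii) Suppose that $t$ is computable. Let $\BB_j$ consist of the pairs
$(v,1/(6n))$ with $v\in\QQ$ and $n=t(v)+j+1$. Take $p$ with support $\N$ from
Lemma~\ref{lem.baire}(i). By \eqref{eq.tv}, for infinitely many $n$ the learner
guesses a finite set with $P^n_p$-probability greater than
$\frac23-\frac16=\frac12$. So it does not succeed on $\FF$.
\end{proof}

\end{document}
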